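# Differential approximation schemes for some routing problems on minor-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In general metrics, vehicle routing has no differential approximation scheme unless **P** = **NP**. We ask what happens when the distances come from a planar graph, or from any graph that excludes a fixed minor. We prove that for every $\varepsilon>0$ there is a $t$, depending only on $\varepsilon$ and the minor, such that a solution that no exchange of at most $t$ edges improves has differential ratio at least $1-\varepsilon$. This holds for TSP, for $k$VRP with any capacity $k$, and for the weighted problem $k$WVRP when no customer weighs more than $k/2$. Each of these problems therefore has a differential approximation scheme on such graphs. The bound $k/2$ is sharp: for every $\gamma>0$, unless **P** = **NP**, there is no scheme on series-parallel graphs with weights up to $(\frac12+\gamma)k$. MIN METRIC DISTANCE is equally hard on these graphs. In normed spaces of fixed dimension, the positive result holds for $k$WVRP with arbitrary weights.

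**Keywords:** differential ratio, approximation scheme, local search, planar graph, VRP, TSP

## 1 Introduction

A dispatcher can always send a separate vehicle to each customer. Under the triangle inequality this is the worst plan, and other plans are naturally judged by the distance they save, as in the heuristic of Clarke and Wright [9]. The fraction of the largest possible saving that a plan obtains is exactly its *differential* ratio $\frac{wor-apx}{wor-opt}$. Here $apx$, $opt$ and $wor$ are the lengths of the plan, of a best plan and of a worst plan. The *standard* ratio is $\frac{apx}{opt}$.

Bazgan, Hassin and Monnot [4, 5] began the differential study of vehicle routing. For metric $k$VRP, where a vehicle serves at most $k$ customers, the ratios in [4] are $\frac12$ for $k=3$, $\frac35$ for $k=4$ and $\frac23$ for $k\ge5$. They obtain $\frac13$ for $k$WVRP, where customers have weights, and for MIN METRIC DISTANCE, where routes have bounded length. They also rule out a differential scheme in general metrics, unless **P** = **NP**. For TSP, the ratio $\frac23$ of Hassin and Khuller [20] was raised to $\frac34$ in [16, 2], and 2-optimal tours have ratio $\frac12$ [22].

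Road networks are close to planar, so we ask: *which of these problems have a differential approximation scheme on planar networks?* We know of no earlier work on this question.

Much is known for the standard ratio. With fixed $k$, $k$VRP has a scheme in the Euclidean plane [19], on planar graphs [6] and on minor-free graphs [18]. With arbitrary $k$ it has a quasi-polynomial scheme on minor-free graphs [11]. Results of this kind do not answer our question, because $wor-opt$ may be arbitrarily small compared with $opt$. Indeed, placing the customers at the ends of long pendant edges makes every solution nearly optimal in the standard sense, and changes no differential ratio.

We prove the following.

- On graphs excluding a fixed minor, the usual $t$-opt local search gives a differential scheme for $k$VRP, with $k$ part of the input, and for $k$WVRP with weights at most $k/2$. In normed spaces of fixed dimension it does so for all weights (Theorem 1 and Corollary 1).
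- Unless **P** = **NP**, the constant $\frac12$ cannot be increased, even on series-parallel graphs, and MIN METRIC DISTANCE has no differential scheme on these graphs (Theorem 2 and Corollary 2).
- On graphs excluding a fixed minor, $t$-opt gives a differential scheme for TSP on any subset of the vertices (Theorem 3).

The standard ratio behaves quite differently. $k$WVRP contains bin packing, so a standard ratio below $\frac32$ is **NP**-hard even when all customers coincide. (Bin packing itself has a differential scheme [12].) For fixed $t$, $t$-optimal tours have unbounded standard ratio in the Euclidean plane [7]. For fixed $k$, our theorem does imply a standard scheme for $k$VRP on minor-free graphs. Such a scheme is known [18], but it appears to be new that local search is one. Our values of $t$ are enormous, and we make no claim about the small values used in practice.

Local search on planar graphs is often analyzed by applying separators to a graph built from a local and a global optimum, as in [10]. For routing, the union of two solutions can be an expander even when all customers coincide. We instead group edges into *bundles*, whose members can trade endpoints at little loss, and find small sets of customers that are balanced in every bundle. The proof uses shortcut partitions [8] and fractional treedepth-fragility [13, 14]. It also borrows random shifting [3], linear grouping [17] (used for routing in, for example, [21]), and the induction that bounds Graver bases of tree-fold integer programs [15].

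Section 2 fixes the notation and states the two structural results that we use. Section 3 treats $k$VRP and $k$WVRP, Section 4 gives the hardness results, and Section 5 treats TSP.

## 2 Terminology

There are a depot $0$, customers $1,\dots,n$, and symmetric distances $d_{i,j}\ge 0$ that obey the triangle inequality. A *route* leaves the depot, visits one or more customers and returns.

**$k$WVRP**
*Input:* The distances, a capacity $k$, and weights $0<w_i\le k$.
*Constraint:* The customers of each route weigh at most $k$ in total.
*Output:* Routes of least total length that visit each customer once.

**$k$VRP** is the case where all weights equal 1.

**MIN METRIC DISTANCE**
*Input:* The distances and a bound $\lambda\ge 2\max_i d_{0,i}$.
*Constraint:* Each route has length at most $\lambda$.
*Output:* As above.

A *differential approximation scheme* achieves differential ratio $1-\varepsilon$ in polynomial time for every fixed $\varepsilon>0$. Running times count arithmetic operations, and the ratio is taken to be 1 when $wor=opt$.

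An instance is *$K_r$-minor-free* if its points sit at vertices of a connected $K_r$-minor-free graph with positive edge lengths, and $d$ is the shortest-path distance. We always take $r\ge3$. Planar graphs are $K_5$-minor-free, and *series-parallel* means $K_4$-minor-free.

**Savings.** A *link* is an edge between consecutive customers of a route. We identify a solution with its set of links, which form disjoint paths. The *saving* of two distinct customers is
$$s_{i,j}=d_{0,i}+d_{0,j}-d_{i,j}\ge0 .$$
A solution $S$ has length $2\sum_i d_{0,i}-s(S)$, where $s(S)$ is the total saving of its links. Its differential ratio is therefore $s(S)/s^*$, where $s^*=wor-opt$ is the largest saving of a solution. Customers $i\ne j$ are *compatible* if $w_i+w_j\le k$. Moving a customer to the end of a new pendant edge changes no saving, and keeps a graph $K_r$-minor-free.

For a point $x$ of the underlying graph or space, put $h_i(x)=d_{0,i}-d(i,x)$. Then
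$$h_i(x)+h_j(x)\le s_{i,j},\tag{1}$$
with equality when $x$ lies on a shortest path from $i$ to $j$.

A solution $A$ is *$(t,\theta)$-stable*, for $\theta\ge0$, if $s(S)\le s(A)+\theta$ for every solution $S$ with $|S\triangle A|\le t$. It is *$t$-optimal* if it is $(t,0)$-stable.

**Treedepth.** A graph has *treedepth* at most $D$ if its vertices can be arranged in a rooted forest with at most $D$ levels so that every edge joins a vertex to one of its ancestors. In such a forest, every clique lies on one path from a root. Also, every connected vertex set has a member that is an ancestor of all its other members.

**Fact 1** ([8, Theorem 1.2], with cluster diameter 1). *For every $r$ there is an integer $c_r$ with the following property. The vertices of a connected edge-weighted $K_r$-minor-free graph can be partitioned into connected clusters of diameter at most 1 so that, for all vertices $x,y$, the graph obtained by contracting the clusters has a path from the cluster of $x$ to that of $y$ with at most $c_r\lceil d(x,y)\rceil$ edges. All clusters of this path meet one shortest $x$–$y$ path.*

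**Fact 2** ([13, 14]). *For all $r$ and $a$ there is a $D_0$ such that every $K_r$-minor-free graph has a random vertex set that contains each vertex with probability at most $1/a$, and whose deletion always leaves treedepth at most $D_0$.*

To obtain Fact 2, use [13] to partition the vertices into $2a$ sets such that deleting any one of them leaves bounded treewidth, and delete a random one. Then apply, with $2a$ in place of $a$, the version of Fact 2 for graphs of bounded treewidth [14, Theorem 28 of the arXiv version].

## 3 $k$VRP and $k$WVRP

We consider instances of $k$WVRP of two kinds:

**(a)** the instance is $K_r$-minor-free and all weights are at most $k/2$;

**(b)** the points lie in a normed space of dimension at most $r$, and the weights are arbitrary.

Kind (a) includes $K_r$-minor-free $k$VRP for every $k\ge2$.

**Theorem 1.** *For all $r$ and $\varepsilon\in(0,1)$ there is a $t=t(r,\varepsilon)$ such that, in every instance of kind (a) or (b), every $(t,\theta)$-stable solution $A$ satisfies*
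$$s(A)\ge(1-\varepsilon)s^*-(1+\varepsilon n)\theta .$$
*In particular, $t$-optimal solutions have differential ratio at least $1-\varepsilon$.*

**Corollary 1.** *For fixed $r$, instances of kinds (a) and (b) have a deterministic differential approximation scheme. On the $k$VRP instances among them, $t(r,\varepsilon)$-optimal solutions have standard ratio at most $1+\varepsilon(k-1)$.*

*Proof.* Let $s_{\max}$ be the largest saving of a compatible pair. We may assume that it exists and is positive. Then $s_{\max}\le s^*\le ns_{\max}$. Start with no links, and change at most $t$ links at a time as long as this gains more than $\theta=\varepsilon s_{\max}/n$. There are at most $n^2/\varepsilon$ steps, each taking time $n^{O(t)}$. By Theorem 1 the final saving is at least $(1-3\varepsilon)s^*$.

In $k$VRP, a route has length at least $2d_{0,i}$ for each of its at most $k$ customers $i$. Thus $wor\le k\cdot opt$, and a $t$-optimal solution has $apx-opt\le\varepsilon(wor-opt)\le\varepsilon(k-1)opt$. ∎

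The algorithm needs only the distances, the weights and the capacity. The constructions below are used only in its analysis.

### 3.1 Bundles and exchanges

Fix an integer $q\ge2$, a solution $A$ and an optimal solution $O$. Direct all their paths. Let $F$ be the disjoint union of $A$ and $O$, and let $\sigma=s(A)+s(O)$. Each customer is on at most four links of $F$.

A link $e$ has two *ends*, its *tail* and its *head*, located at customers $e^-$ and $e^+$. Ends of different links are regarded as different. Each end of $e$ has *price* $s_e/2$. The *load* of $e$ is the weight of its path up to and including $e^-$.

**Lemma 1.** *Let $S\in\{A,O\}$. Take pairs $(e,f)$ of links of $S$, possibly with $e=f$, such that the load of $e$ is at most that of $f$. Suppose that no link is the first member of two pairs or the second member of two pairs. Then the links from $e^-$ to $f^+$ form a feasible solution.*

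*Proof.* Give customer $i$ the interval $[x_i,x_i+w_i]\subseteq[0,k]$, where $x_i$ is the weight that precedes it on its path in $S$. Each customer is left by at most one new link and entered by at most one. The interval of $e^-$ finishes no later than that of $f^+$ starts. Since the intervals have positive length, there is no loop or cycle, and every path weighs at most $k$. ∎

For a nonempty $B\subseteq F$, let $\mu(B)=\max_{e\in B}s_e$. Call $B$ a *bundle* if
$$s_{e^-,f^+}\ge(1-1/q)\,\mu(B)\qquad\text{for all }e,f\in B\text{ with }e^-\ne f^+ .\tag{2}$$
Single links are bundles, and so are nonempty subsets of bundles. Taking $e=f$ shows that every link of a bundle saves at least $\mu(B)/2$.

Given a family of sets of links, or of sets of ends, join two sets when they touch a common customer. The *depth* of the family is the treedepth of this graph. Splitting each set into at most $c$ parts multiplies the depth by at most $c$, since each node of the forest can be replaced by a path.

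**Lemma 2.** *Consider a family of sets of ends, called types, of depth at most $D$. Suppose that each type has equally many tails and heads, with at most one tail and one head at any customer. Then the customers can be partitioned into sets of size at most $b(D)$, each of which is balanced: it holds equally many tails and heads of every type.*

*Proof.* Arrange the types in a forest witnessing the depth, with the roots at level 1. The *excess* of a set of customers at a type is its number of tails of that type minus its number of heads.

For $\ell=D,\dots,0$ we construct a partition into sets of size at most $b_\ell$. For each set, the types with nonzero excess will have level at most $\ell$ and lie on one path from a root. For $\ell=D$, take singletons.

Let $\tau$ be a type of level $\ell$, and collect the sets with nonzero excess at $\tau$. All their nonzero excesses lie on the path from the root to $\tau$. Hence the collections of different types of level $\ell$ are disjoint.

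The excesses at $\tau$ sum to zero and have absolute value at most $b_\ell$. List them by taking a positive one when the partial sum is at most zero, and a negative one otherwise. All partial sums lie in $(-b_\ell,b_\ell]$. By the pigeonhole principle, some nonempty subcollection of at most $2b_\ell$ sets has total excess zero at $\tau$. Merge these sets and repeat with the rest. Doing this for all types of level $\ell$ gives the next partition, with $b_{\ell-1}=2b_\ell^2$. Put $b(D)=b_0$. ∎

**Lemma 3.** *Suppose that, after discarding links of total saving $\Lambda$, the rest of $F$ is partitioned into a family of bundles of depth at most $D$. There is a $t=t(q,D)$ such that, if $A$ is $(t,\theta)$-stable, then*
$$s(O)-s(A)\le2\Lambda+10\sigma/q+(1+n/q)\theta .$$

*Proof.* Split each bundle into its part in $A$ and its part in $O$.

*Types.* Call a bundle $B$ *small* if $|B|<q^2$. In a small bundle, the two ends of each link form a type. In a large bundle, sort the links by nondecreasing load and form consecutive groups $B_1,\dots,B_q$ of $\lfloor|B|/q\rfloor$ links, leaving fewer than $q$ links over. For $a=1,\dots,q-1$, form a type from

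- the tails of $B_a$ and the heads of $B_{a+1}$, if $B\subseteq O$;
- the heads of $B_a$ and the tails of $B_{a+1}$, if $B\subseteq A$.

All other ends, including those of discarded links, are *untyped*. A large bundle has at most $2|B|/q+2q\le4|B|/q$ untyped ends, of total price at most $2|B|\mu(B)/q\le4s(B)/q$. So the total price $u$ of all untyped ends satisfies
$$u\le\Lambda+4\sigma/q.\tag{3}$$

The types have depth at most $2q^2D$. Apply Lemma 2, and merge sets of fewer than $q$ customers until at most one such set remains. This gives at most $1+n/q$ balanced sets, each of size at most $b=b(2q^2D)+2q$.

Fix one of them, $Y$. Let $a_Y$ and $o_Y$ be the total prices of the ends of $A$ and of $O$ in $Y$, and let $u^A_Y$ and $u^O_Y$ be their untyped parts. We build a solution that imitates $O$ inside $Y$ and repairs $A$ outside $Y$.

*Inside $Y$.* For each type of $O$, pair its tails in $Y$ with its heads in $Y$, and link each pair. By Lemma 1 this gives a feasible set $O_Y$ of links within $Y$. By (2), each link saves at least $1-1/q$ times the total price of the two ends it uses. Hence
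$$s(O_Y)\ge(1-1/q)\,o_Y-u^O_Y.\tag{4}$$

*Outside $Y$.* Delete every link of $A$ with an end in $Y$. For each type of a large bundle of $A$, pair its heads in $Y$ with its tails in $Y$. Write $e\prec f$ when the head of $e$ is paired with the tail of $f$. Then $f$ is in the group following that of $e$.

The deleted links thus split into maximal chains $e_1\prec\dots\prec e_l$, with $l\ge1$. Call the tail of $e_1$ and the head of $e_l$ the *outer* ends of the chain. All its other ends lie in $Y$. Let $P$ be the total price of its ends in $Y$. There are three cases.

1. *Both outer ends lie in $Y$.* Deleting the chain loses $P$.

2. *Neither outer end lies in $Y$.* Then $l\ge2$ and the chain lies in one bundle $B$. Add the link from $e_1^-$ to $e_l^+$. The outer ends have total price at most $\mu(B)$, and $P\ge\mu(B)/2$. By (2), the net loss is at most $P+\mu(B)/q\le(1+2/q)P$.

3. *Exactly one outer end lies in $Y$.* This end is untyped. Indeed, a typed end of a large bundle would extend the chain, and in a small bundle balance would put both ends of the link in $Y$. The other outer end belongs to the same link or the same bundle, so its price is at most twice as large. The loss is at most $P$ plus twice the price of the untyped end.

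Let $A_Y$ consist of the undeleted links of $A$ and the links added in case 2. It avoids $Y$. It is feasible by Lemma 1, because loads do not decrease along a chain. Summing over the chains gives
$$s(A)-s(A_Y)\le(1+2/q)\,a_Y+2u^A_Y.\tag{5}$$

The solution $A_Y\cup O_Y$ arises from $A$ by deleting at most $2b$ links and adding at most $2b$. Take $t=4b$. Stability, (4) and (5) give
$$(1-1/q)\,o_Y\le(1+2/q)\,a_Y+2u^A_Y+u^O_Y+\theta .$$
Summing over $Y$ yields $s(O)-s(A)\le2\sigma/q+2u+(1+n/q)\theta$. Now apply (3). ∎

### 3.2 Links with comparable savings

The next lemma is the only place where the geometry is used. It assumes bounds on savings, but none on distances.

**Lemma 4.** *For every $r$ and all integers $q\ge2$, $T\ge1$ there is a $D$ with the following property. In an instance of kind (a) or (b), let $U$ be a set of customers in which every compatible pair saves at most $T$. Let $E\subseteq F$ consist of links within $U$, each saving at least $4q$. Then, after discarding links of total saving at most $s(E)/q$, the rest of $E$ can be partitioned into a family of bundles of depth at most $D$.*

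*Proof.* Call a point $p$ a *hub* of a link $ij$ if it is within distance 1 of a point $x$ satisfying
$$h_i(x)+h_j(x)=s_{i,j},\qquad |h_i(x)|\le T,\qquad |h_j(x)|\le T.\tag{6}$$

We first show that links of $E$ with a common hub $p$ split into at most $(2T+3)^2$ bundles. Classify them by the integers $\alpha=\lfloor h_{e^-}(p)\rfloor$ and $\beta=\lfloor h_{e^+}(p)\rfloor$, both in $[-T-1,T+1]$. For $e,f,g$ in one class with $e^-\ne f^+$, (1) and (6) give
$$s_{e^-,f^+}\ge\alpha+\beta\ge s_g-4\ge(1-1/q)s_g .$$
This is (2).

*Kind (a).* Move each customer of $U$ to the end of a new pendant edge of length $T+1$. This is harmless, as bundles depend only on savings. Call the resulting graph $G$.

The *core* of $i\in U$ is the ball $Z_i=\{x\in V(G):h_i(x)>T\}$. It is connected and contains $i$. Since the weights are at most $k/2$, all pairs in $U$ are compatible and save at most $T$. So the cores are disjoint, by (1). Let $G_0$ be $G$ with all cores deleted.

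For $e=ij\in E$, take a shortest $i$–$j$ path. It has an initial segment in $Z_i$, a final segment in $Z_j$, and a possibly empty middle segment $R_e$ outside both. On $R_e$ we have $h_i,h_j\le T$ and $h_i+h_j=s_{i,j}\ge0$. Hence its vertices satisfy (6), and its length is at most $2T$.

The segment $R_e$ also avoids every other core $Z_l$. At each of its vertices one of $h_i,h_j$ is nonnegative, so a vertex in $Z_l$ would give $s_{i,l}>T$ or $s_{j,l}>T$ by (1). Thus a nonempty $R_e$ is a shortest path of $G_0$. Any other shortest path of $G_0$ with the same endpoints can replace it and has the same properties.

Apply Fact 1 to each component of $G_0$. In $G$, contract every cluster, and contract each core $Z_i$ to a vertex $z_i$. The result $H$ is $K_r$-minor-free. By Fact 1, for a suitable choice of $R_e$, each $e=ij\in E$ has a connected set $W_e\subseteq V(H)$ consisting of $z_i$, $z_j$ and at most $2c_rT+1$ clusters that meet $R_e$. (If $R_e$ is empty, $z_i$ and $z_j$ are adjacent.)

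Apply Fact 2 to $H$ with $a=q(2c_rT+3)$, and discard $e$ if the random set meets $W_e$. Each link is discarded with probability at most $1/q$. Fix an outcome that discards saving at most $s(E)/q$, and take a treedepth forest with at most $D_0$ levels for the remaining graph.

For each remaining link $e$, let $c(e)$ be the member of $W_e$ that is an ancestor of all the others. Group the links by $c(e)$. If two groups touch customer $i$, both of their vertices lie on the path from a root to $z_i$. The family of groups therefore has depth at most $D_0$.

If the vertex of a group is some $z_i$, all links of the group are incident with $i$. We split it into at most four single links. If the vertex is a cluster, any point of that cluster is a common hub of the group. So $D=(2T+3)^2D_0$ suffices.

*Kind (b).* Put the depot at the origin. Call $i\in U$ *light* if $w_i\le k/2$, and *far* if $\|i\|>T$. Every link has a light endpoint.

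Suppose that two far light customers, with $\|i\|\le\|j\|$, have directions $i/\|i\|$ and $j/\|j\|$ within distance 1. Then $\|i-j\|\le\|i\|+(\|j\|-\|i\|)=\|j\|$. So $s_{i,j}\ge\|i\|>T$, although the pair is compatible. The directions are therefore more than 1 apart, and comparing volumes shows that there are at most $3^r$ far light customers. Make each of their links a bundle.

Every other link $ij$ has an endpoint $i$ with $\|i\|\le T$, and $x=i$ satisfies (6). The ball of radius $T$ is covered by $(2T+1)^r$ unit balls, whose centers provide hubs for all these links. The total number of bundles, and hence the depth, is at most $4\cdot3^r+(2T+1)^r(2T+3)^2$. ∎

### 3.3 Proof of Theorem 1

Let $q=\lceil60/\varepsilon\rceil$. Let $m_i$ be the largest saving of a link of $F$ at $i$, or 0 if there is none. Then $\sum_i m_i\le2\sigma$.

Discard each link $e=ij$ with $s_e\le\max\{m_i,m_j,\theta\}/q$. There are at most four links at each customer and at most $2n$ in all, so these links save at most $8\sigma/q+2n\theta/q$ in total. Every remaining link $ij$ has $m_i,m_j>0$ and $|\log_qm_i-\log_qm_j|<1$.

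Cut the real line into intervals of length $q$, with a uniformly random shift. Group the customers with $m_i>0$ into *bands*, according to the interval that contains $\log_qm_i$. A remaining link joins different bands with probability at most $1/q$. Fix a shift for which such links save at most $\sigma/q$ in total, and discard them.

Consider a band $U$ whose set $E$ of remaining links is nonempty. For some $M$ we have $M/q^q\le m_i\le M$ throughout $U$. Each $e\in E$ therefore has $s_e\ge M/q^{q+1}$, and $\theta\le qs_e\le qM$.

Let $i,j\in U$ be compatible. Delete the links of $A$ at $i$ and $j$, and add the link $ij$. This gives a solution and changes at most five links. If $t\ge5$, stability implies
$$s_{i,j}\le4M+\theta\le(q+4)M .$$

For this band, choose the unit of length so that $M=4q^{q+2}$. Lemma 4 then applies with $T=4(q+4)q^{q+2}$. Condition (2) does not depend on the unit, and different bands share no customer. So the bundles of all bands together have depth at most $D$, which depends only on $r$ and $q$. Lemma 4 discards at most $\sigma/q$ more over all bands, giving
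$$\Lambda\le10\sigma/q+2n\theta/q .$$

Take $t\ge5$ large enough for Lemma 3. Since $\sigma\le2s^*$,
$$s^*-s(A)\le30\sigma/q+(1+5n/q)\theta\le\varepsilon s^*+(1+\varepsilon n)\theta .\qquad∎$$

## 4 Heavy customers and MIN METRIC DISTANCE

For graphs, the bound $k/2$ was used only to keep the cores apart. It is nevertheless the exact limit.

**Theorem 2.** *Let $\gamma>0$. Unless* **P** = **NP**, *$k$WVRP has no differential approximation scheme on series-parallel graphs, even if all weights are integers of size at most $(\frac12+\gamma)k$.*

*Proof.* We reduce from minimum vertex cover in cubic graphs, which has no standard scheme unless **P** = **NP** [1]. Let $\Gamma$ be cubic, with $N$ vertices, edges numbered $1,\dots,m$, and a minimum cover of size $\nu$. Then $m=3N/2$ and $\nu\ge N/2$.

*The instance.* Choose an integer $\kappa>\max\{m,m/\gamma\}$, and set $k=6\kappa$ and $L=10m$. The customers are

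- $b_e$, of weight $3\kappa+e$, for each edge $e$;
- $a_{u,e}$, of weight $3\kappa-e$, and $c_{u,e}$, of weight $2\kappa$, for each edge $e$ and each endpoint $u$ of $e$.

The network also has the depot, a vertex $z$, and a vertex $x_u$ for each $u\in V(\Gamma)$. Its edges are as follows.

| edge | $0\,x_u$ | $x_u\,c_{u,e}$ | $c_{u,e}\,a_{u,e}$ | $a_{u,e}\,z$ | $0\,b_e$ | $b_e\,z$ |
|---|---|---|---|---|---|---|
| length | $1$ | $1$ | $L-2$ | $L+4e$ | $L$ | $L-4-4e$ |

Each $u$ contributes an edge $0x_u$ followed by three parallel paths to $z$, and each $e$ contributes a path from $0$ to $z$. So the network is series-parallel.

*Savings.* We have $d(0,z)=16m-4>L$. Hence the $c$-customers are at distance 2 from the depot, and all others are at distance $L$. Also $d(c_{u,e},z)\ge16m-6$. It follows that
$$h_{a_{u,e}}(z)=-4e,\qquad h_{b_e}(z)=4+4e,\qquad h_{c_{u,e}}(z)\le-4-4m .$$

A shortest path between customers $i$ and $j$ either passes through $0$ and gives saving 0, or passes through $z$ and gives saving $h_i(z)+h_j(z)$, or stays in the tree formed by one $x_u$ and its six customers.

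Two $b$-customers are incompatible. The pair $b_e,a_{u,f}$ is compatible only if $f\ge e$, and has positive saving only if $f\le e$. Thus compatible pairs save

- 4, for the pairs $a_{u,e}b_e$ and $a_{u,e}c_{u,e}$;
- 2, for the other pairs of customers of the same vertex $u$;
- 0 otherwise.

Moreover, a route with more than two customers consists of exactly three $c$-customers, since all other customers weigh more than $k/3$.

*From a cover to routes.* Assign each edge $e$ to an endpoint $u$ in a minimum cover, and link $b_e$ to $a_{u,e}$. If $u$ receives $\alpha_u$ edges, put the corresponding customers $c_{u,e}$ on one route. Link each remaining $c_{u,e}$ to $a_{u,e}$. Vertex $u$ contributes $12+2(\alpha_u-1)_+$, where $y_+=\max\{y,0\}$. Hence $s^*\ge12N+2m-2\nu$.

*From routes to a cover.* Take any solution $S$ and delete its links of saving 0. Among the three $a$-customers of $u$, let $\alpha_u$ be linked to $b$-customers, and let $\beta_u$ be linked to neither a $b$-customer nor a $c$-customer.

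The routes containing these three customers save at most $4(3-\beta_u)+\beta_u$. Exactly $\alpha_u+\beta_u$ of the $c$-customers of $u$ are on other routes, and those routes save at most $2(\alpha_u+\beta_u-1)_+$. The sum is at most $12+2(\alpha_u-1)_+$. Therefore
$$s(S)\le12N+2\sum_u(\alpha_u-1)_+ .$$

Take the vertices with $\alpha_u\ge1$, and one endpoint of each of the $m-\sum_u\alpha_u$ edges $e$ for which $b_e$ is unlinked. This is a cover of size at most
$$m-\sum_u(\alpha_u-1)_+\le m+6N-s(S)/2 .$$

Consequently $s^*=12N+2m-2\nu\le15N\le30\nu$. A solution of differential ratio $1-\varepsilon$ yields a cover of size at most $\nu+\varepsilon s^*/2\le(1+15\varepsilon)\nu$. ∎

**Corollary 2.** *Unless* **P** = **NP**, MIN METRIC DISTANCE *has no differential approximation scheme on series-parallel graphs.*

*Proof.* In the instance above, let $C=1+2\sum_id_{0,i}$. Every route, feasible or not, has length at most $C-1$. Move each customer $i$ to the end of a pendant edge of length $Cw_i/2$. A route of weight $w$ becomes longer by $Cw$. As weights are integers, its new length is at most $\lambda=Ck+C-1$ exactly when $w\le k$. The feasible solutions and all savings are unchanged. ∎

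Theorem 1 also cannot be extended from normed spaces to all metrics of bounded doubling dimension, unless **P** = **NP**.

**Proposition 1.** *Unless* **P** = **NP**, *$n$VRP has no differential approximation scheme on metrics in which every ball is covered by two balls of half its radius.*

*Proof.* The statement holds for general metrics [4, Theorem 4]. Given such an instance, let $\Delta=\max_id_{0,i}$, and move each customer $i$ along a pendant edge until $d_{0,i}=4^i\Delta$. Savings are unchanged and at most $2\Delta$, so now $d_{i,j}\ge\max\{d_{0,i},d_{0,j}\}$. A ball of radius $R$ with more than one point thus lies within distance $R$ of the depot. At most one of its points is farther than $R/2$ from the depot. ∎

## 5 TSP

In TSP the reference value $wor$ is the length of a longest tour, so Theorem 1 does not apply directly. We add an artificial depot for which the largest saving is within a constant factor of $wor-opt$. A tour is *$t$-optimal* if no shorter tour has symmetric difference at most $t$ with it.

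**Lemma 5.** *For $n\ge20$ cities, one can compute in polynomial time numbers $y_i$ such that $s_{i,j}:=y_i+y_j-d_{i,j}\ge0$ for all $i\ne j$, and such that the maximum $S^*$ of $s(C)$ over tours $C$ is at most $20(wor-opt)$.*

*Proof.* Let $\pi$ maximize $\sum_id_{i,\pi(i)}$ among permutations without fixed points. Assignment duality gives $u_i,v_j$ with $u_i+v_j\ge d_{i,j}$ for $i\ne j$, and $\sum_i(u_i+v_i)=\sum_id_{i,\pi(i)}$. Put $y_i=(u_i+v_i)/2$. Then $s\ge0$ and $\sum_is_{i,\pi(i)}=0$. A tour $C$ has length $2\sum_iy_i-s(C)$, so it suffices to find one with $s(C)\le\frac{19}{20}S^*$.

Take a maximum matching in each cycle of $\pi$. In odd cycles, choose the unmatched cities uniformly and independently. Matching edges have $s=0$. The matched pairs and unmatched cities form $p\ge n/2$ pieces, each with two sides. A city $i$ owns $\xi_i=1$ side if it is matched, and $\xi_i=2$ otherwise.

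Join the pieces in a uniformly random cyclic order, with random orientations. Two given sides of different pieces are joined with probability $1/(2p-2)\le1/(n-2)$. For cities in different cycles, $\mathbb E[\xi_i\xi_j]\le(4/3)^2$. For distinct cities in one cycle, $\mathbb E[\xi_i\xi_j]\le5/3$. So the resulting tour has
$$\mathbb E[s(C)]\le\frac{16}{9(n-2)}\sum_{i<j}s_{i,j}.$$

A uniformly random tour shows that $S^*\ge\frac2{n-1}\sum_{i<j}s_{i,j}$. Hence $\mathbb E[s(C)]\le\frac89\cdot\frac{n-1}{n-2}S^*\le\frac{19}{20}S^*$. ∎

**Theorem 3.** *For all $r$ and $\varepsilon\in(0,1)$ there is a $t$ such that every $t$-optimal tour of a $K_r$-minor-free TSP instance has differential ratio at least $1-\varepsilon$. For fixed $r$, these instances have a deterministic differential approximation scheme.*

*Proof.* Put $\eta=\varepsilon/120$, and let $t_0=t(r+1,\eta)$ be given by Theorem 1. Take an integer $t\ge\max\{2t_0+2,\,2/\eta\}$. If $n\le1/\eta$, every $t$-optimal tour is optimal, and one can be found by enumeration. Assume that $n>1/\eta$, and take $y$ from Lemma 5.

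Choose $L>2\max_i|y_i|$. Move each city $i$ to the end of a pendant edge of length $L$, and join that end to a new depot by an edge of length $L+y_i$. The new graph is $K_{r+1}$-minor-free. In it, city $i$ is at distance $L+y_i$ from the depot and at distance $d_{i,j}+2L$ from city $j$.

This is an $n$VRP instance of kind (a), and its savings are the numbers $s_{i,j}$ of Lemma 5. Removing a link of least saving from a best tour shows that $s^*\ge(1-1/n)S^*$.

Let $C$ be a tour that no exchange of size at most $t$ improves by more than $S^*/n$. This includes all $t$-optimal tours. Remove a link of least saving from $C$, obtaining an $n$VRP solution $A$ with $s(A)\ge s(C)-S^*/n$.

Any $n$VRP solution $S$ with $|S\triangle A|\le t_0$ extends to a tour $C'$ by adding at most $t_0+1$ edges. These have nonnegative savings, and $|C'\triangle C|\le2t_0+2$. Therefore
$$s(S)\le s(C')\le s(C)+S^*/n\le s(A)+2S^*/n .$$
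So $A$ is $(t_0,2S^*/n)$-stable, and Theorem 1 gives
$$s(C)\ge s(A)\ge(1-\eta)(1-1/n)S^*-(1+\eta n)\,2S^*/n\ge(1-6\eta)S^* .$$
By Lemma 5, the length of $C$ exceeds $opt$ by at most $6\eta S^*\le\varepsilon(wor-opt)$.

For the scheme, start from any tour and perform exchanges that gain more than $s_{\max}/n$, where $s_{\max}=\max_{i\ne j}s_{i,j}$. Since $s_{\max}\le S^*\le ns_{\max}$, this stops after at most $n^2$ exchanges, at a tour $C$ as above. ∎

## References

1. P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoretical Computer Science* **237** (2000) 123-134.
2. Y. Amano and K. Makino, "A 3/4 differential approximation algorithm for traveling salesman problem," arXiv:2012.14079.
3. B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *Journal of the ACM* **41** (1994) 153-180.
4. C. Bazgan, R. Hassin and J. Monnot, "Differential approximation for some routing problems," *Proc. CIAC* (2003).
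5. C. Bazgan, R. Hassin and J. Monnot, "Approximation algorithms for some vehicle routing problems," *Discrete Applied Mathematics* **146** (2005) 27-42.
6. A. Becker, P. N. Klein and A. Schild, "A PTAS for bounded-capacity vehicle routing in planar graphs," *Proc. WADS* (2019), arXiv:1901.07032.
7. U. A. Brodowsky, S. Hougardy and X. Zhong, "The approximation ratio of the $k$-Opt heuristic for the Euclidean traveling salesman problem," *SIAM Journal on Computing* **52** (2023).
8. H.-C. Chang, J. Conroy, H. Le, L. Milenković, S. Solomon and C. Than, "Shortcut partitions in minor-free graphs: Steiner point removal, distance oracles, tree covers, and more," *Proc. SODA* (2024), arXiv:2308.00555.
9. G. Clarke and J. W. Wright, "Scheduling of vehicles from a central depot to a number of delivery points," *Operations Research* **12** (1964) 568-581.
10. V. Cohen-Addad, P. N. Klein and C. Mathieu, "Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics," *Proc. FOCS* (2016).
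11. V. Cohen-Addad, H. Le, M. Pilipczuk and M. Pilipczuk, "Planar and minor-free metrics embed into metrics of polylogarithmic treewidth with expected multiplicative distortion arbitrarily close to 1," *Proc. FOCS* (2023), arXiv:2304.07268.
12. M. Demange, J. Monnot and V. Th. Paschos, "Bridging gap between standard and differential polynomial approximation: the case of bin-packing," *Applied Mathematics Letters* **12** (1999) 127-133.
13. M. DeVos, G. Ding, B. Oporowski, D. P. Sanders, B. Reed, P. Seymour and D. Vertigan, "Excluding any graph as a minor allows a low tree-width 2-coloring," *Journal of Combinatorial Theory B* **91** (2004) 25-41.
14. Z. Dvořák and J.-S. Sereni, "On fractional fragility rates of graph classes," *Electronic Journal of Combinatorics* **27** (2020), arXiv:1907.12634.
15. F. Eisenbrand, C. Hunkenschröder and K.-M. Klein, "Faster algorithms for integer programs with block structure," *Proc. ICALP* (2018).
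16. B. Escoffier and J. Monnot, "A better differential approximation ratio for symmetric TSP," *Theoretical Computer Science* **396** (2008) 63-70.
17. W. Fernandez de la Vega and G. S. Lueker, "Bin packing can be solved within $1+\varepsilon$ in linear time," *Combinatorica* **1** (1981) 349-355.
18. A. Filtser and H. Le, "Low treewidth embeddings of planar and minor-free metrics," *Proc. FOCS* (2022), arXiv:2203.15627.
19. M. Haimovich and A. H. G. Rinnooy Kan, "Bounds and heuristics for capacitated routing problems," *Mathematics of Operations Research* **10** (1985) 527-542.
20. R. Hassin and S. Khuller, "$z$-approximations," *Journal of Algorithms* **41** (2001) 429-442.
21. A. Jayaprakash and M. R. Salavatipour, "Approximation schemes for capacitated vehicle routing on graphs of bounded treewidth, bounded doubling, or highway dimension," *Proc. SODA* (2022), arXiv:2106.15034.
22. J. Monnot, V. Th. Paschos and S. Toulouse, "Approximation algorithms for the traveling salesman problem," *Mathematical Methods of Operations Research* **56** (2003) 387-405.
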